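# A square-root law for the low-frequency variance of Markov decision processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The steady state variance of a Markov chain is the total mass of its reward spectrum, while the limiting cumulative variance is the spectral density at frequency zero. We study the criterion between them: the variance carried by frequencies up to $\omega$. We minimize it over all history-dependent randomized policies of a finite Markov decision process (MDP) that is irreducible under every deterministic stationary policy. Fix the mean reward at distance $\varepsilon$ from the nearer end of its feasible interval. Under a cycle condition saying that the noise can overpower the control, we prove that the minimum lies between $c\omega\exp(-C\varepsilon/\sqrt\omega)$ and $C\omega\exp(-c\varepsilon/\sqrt\omega)$, with constants depending only on the MDP. The upper bound does not need the cycle condition, and a single policy attains it for all $\omega$. For fixed $\varepsilon$ and small $\omega$, the lower bound is far above the limit $\exp(-C/\omega)$ given by the Bode–Szegő integral. Decay like $\exp(-c/\omega)$ is achieved when the mean lies strictly inside the range that the controller can enforce on every sample path.

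**Keywords:** Markov decision process; variance criterion; reward spectrum; noise shaping; mean payoff game

## 1. Introduction

Two variances are used to measure long-run risk in MDPs. The *steady state variance* measures the fluctuation of a single reward, and the *limiting cumulative variance* measures that of the total reward. Xia (2016) relates the two by a covariance formula and minimizes the first, regardless of the mean. One of his motivations is smoothing the output of a wind farm. In such applications the speed of a fluctuation matters, since a small buffer absorbs fast fluctuations but not slow ones. The first variance weights all speeds equally, and the second sees only infinitely slow ones.

The steady state variance has been studied by Filar, Kallenberg, and Lee (1989), Sobel (1994), and Brázdil, Chatterjee, Forejt, and Kučera (2017), and Xia and Ma (2023) give a global algorithm. The limiting cumulative variance is usually minimized among mean-optimal policies (Hernández-Lerma, Vega-Amaya, & Carrasco, 1999; Mandl, 1971). On a finite horizon, feedback from the accumulated reward is known to help (Mannor & Tsitsiklis, 2013). Chen, Bušić, and Meyn (2018) approximate the spectrum of a chain driven by a given small input.

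The closest results on suppressing a whole frequency band come from outside MDP theory. Bode's integral and its information-theoretic extensions show that feedback cannot attenuate one band without paying in another (Martins, Dahleh, & Doyle, 2007). For a band of width $\omega$, this kind of argument gives a lower bound $\exp(-C/\omega)$. The same scale appears for spectral zeros of finitely valued processes (Borichev, Sodin, & Weiss, 2017). One-bit sigma-delta modulation achieves $\exp(-c/\omega)$ (Deift, Güntürk, & Krahmer, 2011; Güntürk, 2003), but there the controller chooses every output with certainty.

In this paper, we ask how much low-frequency variance a policy can remove when it controls only transition probabilities, and how much mean reward this costs. We are not aware of earlier work on this question.

The difficulty is that a long run of bad luck can exhaust the control. Heuristically, a feedback loop that reacts over $M$ steps attenuates the band by about $\exp(-1/(M\omega))$. The noise exceeds a control margin $\varepsilon$ for $M$ steps with probability about $\exp(-\varepsilon^2M)$. The two exponents balance at $\varepsilon/\sqrt\omega$.

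We prove that this balance is the true limit. Let $V_\omega(\lambda)$ be the least variance in the band $[-\omega,\omega]$ among policies with mean $\lambda$, and let $\varepsilon(\lambda)$ be the distance from $\lambda$ to the nearer end of the interval of feasible means. For a finite irreducible MDP satisfying the cycle condition $\alpha<\beta$ of Section 2,

$$
c\,\omega\, e^{-C\varepsilon(\lambda)/\sqrt\omega}\;\le\; V_\omega(\lambda)\;\le\; C\,\omega\, e^{-c\,\varepsilon(\lambda)/\sqrt\omega}\tag{1}
$$

for all feasible $\lambda$ and all $\omega\in(0,\pi]$. The upper bound comes from a policy that does not depend on $\omega$. It uses the error feedback of sigma-delta modulation and switches to slower filters during unlucky periods, in the spirit of low gain feedback (Lin, 1999). The lower bound applies the change of measure of Chapman and Robbins (1951) at the edge of a band-limited window. We also show that, whenever the mean depends on the policy, root-exponential decay costs arbitrarily little steady state variance.

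Section 2 formulates the problem. Section 3 constructs the policy, proves (1), and treats the opposite case of strong control. Section 4 gives examples and Section 5 concludes. Two deterministic lemmas are proved in the Appendix.

## 2. Problem formulation

Consider an MDP with finite state space $\mathcal S$, finite action space $\mathcal A$, transition probabilities $p^a(i,j)$ and rewards $r(i,a)$. Write $X_t$ and $A_t$ for the state and action at epoch $t$, and $r_t:=r(X_t,A_t)$. The initial state is fixed and arbitrary. A policy may use the whole history and independent random numbers. Let $\mathcal F_t$ be generated by $X_0,A_0,\dots,X_t$ and the random numbers drawn before epoch $t$.

Let $\Psi$ be the set of deterministic stationary policies. **Throughout, the chain is assumed irreducible under every $\mathcal L\in\Psi$.** The letters $c,C$ denote positive constants that may change from line to line. They depend only on the MDP unless stated otherwise.

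A policy has *mean* $\lambda$ if $T^{-1}\sum_{t<T}\mathbb E r_t\to\lambda$. We then put $y_t:=r_t-\lambda$. The two variances of Xia (2016) are

$$
\eta_{\sigma s}:=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E y_t^2,\qquad
\eta_{\sigma l}:=\limsup_{T\to\infty}\frac1T\operatorname{Var}\sum_{t<T}r_t.\tag{2}
$$

Let $\eta^{\mathcal L}$ be the mean of $\mathcal L\in\Psi$. Let $\eta_-$ and $\eta_+$ be the least and greatest of these means, and put $\Delta:=\eta_+-\eta_-$. By Puterman (1994, Chapter 8), each $\mathcal L$ has a potential $g$ satisfying $r^{\mathcal L}+P^{\mathcal L}g=\eta^{\mathcal L}\mathbf 1+g$, and some function $g_+$ satisfies

$$
r(i,a)+\sum_jp^a(i,j)g_+(j)\le\eta_++g_+(i)\quad\text{for all }i,a.\tag{3}
$$

By (3) and its analogue for $\eta_-$, every mean lies in $[\eta_-,\eta_+]$. We set $\varepsilon(\lambda):=\min\{\eta_+-\lambda,\lambda-\eta_-\}$.

For a sequence $x$, let $x^T$ be its restriction to $0\le t<T$, extended by zero. For square-summable $x$, put

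$$
\hat x(\theta):=\sum_tx_te^{\mathrm it\theta},\qquad \|x\|_\omega^2:=\frac1{2\pi}\int_{-\omega}^{\omega}|\hat x(\theta)|^2\,\mathrm d\theta .
$$

**Definition 1.** For $0<\omega\le\pi$, the *band variance* of a policy with mean $\lambda$ is

$$
B_\omega:=\limsup_{T\to\infty}\frac1T\,\mathbb E\|y^T\|_\omega^2.\tag{4}
$$

Parseval's identity gives $B_\pi=\eta_{\sigma s}$. For a stationary policy, $\pi B_\omega/\omega\to\eta_{\sigma l}$ as $\omega\to0$. Thus (4) interpolates between the two variances in (2). Our objectives, with and without a prescribed mean, are

$$
V_\omega(\lambda):=\inf\{B_\omega:\text{the policy has mean }\lambda\},\qquad V_\omega:=\inf_\lambda V_\omega(\lambda).\tag{5}
$$

The answer depends on what the controller can enforce with certainty. The graph of $\mathcal L\in\Psi$ has an edge $i\to j$ of weight $r(i,\mathcal L(i))$ whenever $p^{\mathcal L(i)}(i,j)>0$.

**Definition 2.** With $\Gamma$ ranging over the cycles of the graph of $\mathcal L$, let

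$$
\alpha:=\max_{\mathcal L\in\Psi}\min_\Gamma\,(\text{mean weight of }\Gamma),\qquad
\beta:=\min_{\mathcal L\in\Psi}\max_\Gamma\,(\text{mean weight of }\Gamma).\tag{6}
$$

Let $\mathcal L_\alpha$ and $\mathcal L_\beta$ attain these values. Any path splits into cycles and at most $|\mathcal S|$ further edges. Hence every possible path of $n$ steps earns at least $n\alpha-C$ under $\mathcal L_\alpha$, and at most $n\beta+C$ under $\mathcal L_\beta$.

For a converse, let an opponent choose each next state among those of positive probability. This is a finite mean payoff game. From each initial position, such a game has a value and both players have optimal positional strategies (Ehrenfeucht & Mycielski, 1979). The graphs above are strongly connected, so the value for a maximizing controller is $\alpha$ from every state. Hence, for each $i$, there is a map $\chi_i$ assigning a possible successor to every state–action pair, such that

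$$
X_0=i\ \text{ and }\ X_{t+1}=\chi_i(X_t,A_t)\ \ (t<n)\quad\Longrightarrow\quad\sum_{t<n}r_t\le n\alpha+C,\tag{7}
$$

whatever the actions are.

The condition $\alpha<\beta$ therefore says that no level of reward can be enforced against all possible noise. It holds, for example, if all transition probabilities are positive and the reward is a nonconstant function of the state alone.

Replacing $r$ by $-r$ turns $(\eta_-,\eta_+,\alpha,\beta)$ into $(-\eta_+,-\eta_-,-\beta,-\alpha)$ and preserves all variances. We refer to this as *symmetry*.

## 3. Analysis and optimization

We first reduce the MDP to a linear system with a bounded input and martingale noise, and design a feedback for that system. We then prove the lower bound and combine the two.

### 3.1. Tracking a demand

In this subsection and the next, assume $\Delta>0$ and fix $\mathcal L\in\Psi$ and $\lambda$ with

$$
\eta_-+\Delta/4\le\lambda<\eta^{\mathcal L},\qquad \varepsilon:=\eta^{\mathcal L}-\lambda .
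$$

We continue to write $y_t=r_t-\lambda$.

**Lemma 1.** *There is an action selection rule with the following property. Suppose that at each epoch $t$ it is given an $\mathcal F_t$-measurable demand $d_t$ with $|d_t|\le\varepsilon/8$. Then*

$$
y_t=d_t+\xi_t+w_t,\qquad w_t=\psi_t-\psi_{t+1},\tag{8}
$$

*where $\psi_0=0$, both $\xi_t$ and $\psi_{t+1}$ can be computed at epoch $t+1$, $\mathbb E[\xi_t\mid\mathcal F_t]=0$, and $|\xi_t|,|\psi_t|\le C$. Moreover,*

$$
\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E(r_t-\eta^{\mathcal L})^2\le\eta_{\sigma s}^{\mathcal L}+C\varepsilon.\tag{9}
$$

**Proof.** Let $g$ be the potential of $\mathcal L$, and let $\mathcal L_-\in\Psi$ have mean $\eta_-$. Divide time into blocks $[bm,(b+1)m)$ and put

$$
Y_b:=\sum_{t=bm}^{(b+1)m-1}y_t+g(X_{(b+1)m})-g(X_{bm}).\tag{10}
$$

If $\mathcal L$ is used on block $b$, the conditional mean of $Y_b$ given $\mathcal F_{bm}$ is $m\varepsilon$. If $\mathcal L_-$ is used, it is at most $m(\eta_--\lambda)+C$, with $C$ independent of $m$. Fix $m$, depending only on the MDP, so that the latter is at most $-m\Delta/8$.

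Let $D_0=0$, and let $D_b$ be the total demand in block $b-1$. Then $|D_b|\le m\varepsilon/8\le m\Delta/8$, so $D_b$ lies between the two conditional means. At epoch $bm$, choose $\mathcal L_-$ for the whole block with probability $q_b$, and $\mathcal L$ otherwise, where $q_b$ makes $\mathbb E[Y_b\mid\mathcal F_{bm}]=D_b$. The bounds above give $q_b\le9\varepsilon/\Delta$.

For $t$ in block $b$, define

$$
\xi_t:=\mathbb E[Y_b\mid\mathcal F_{t+1}]-\mathbb E[Y_b\mid\mathcal F_t],\qquad \psi_t:=-\sum_{s<t}(y_s-d_s-\xi_s).
$$

These quantities involve no future demands, and (8) holds. The $\xi_t$ are bounded martingale differences whose sum over block $b$ is $Y_b-D_b$. Telescoping gives $\psi_{bm}=g(X_{bm})-g(X_0)+D_b$. Since $\psi$ also has bounded increments, it is bounded.

For (9), repeat (10) with the cost $(r_t-\eta^{\mathcal L})^2$ and its potential under $\mathcal L$, which is the variance potential of Xia (2016). The conditional mean is $m\eta^{\mathcal L}_{\sigma s}$ under $\mathcal L$ and at most $C$ under $\mathcal L_-$. Sum over blocks and use the bound on $q_b$. □

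### 3.2. Multiscale feedback algorithm

We will cancel the noise in (8) by choosing $d$ to be a filtered version of its past. The next lemma, proved in the Appendix, supplies filters that act slowly and have a deep zero at the origin.

**Lemma 2.** *For every integer $M\ge1$ and real $J>0$, there is a real sequence $(h_n)_{n\ge1}$ with*

$$
|h_n|+\sum_{l\ge n}|h_{l+1}-h_l|\le\frac CM\Big(1+\frac nM\Big)^{-2}\tag{11}
$$

*such that $N(\theta):=1+\sum_{n\ge1}h_ne^{\mathrm in\theta}$ satisfies $N(0)=0$, $|N|\le C$, and*

$$
|N(\theta)|\le C\exp\Big(-\frac14\sqrt{\frac{J}{M|\theta|}}\Big)\qquad\text{for }0<|\theta|\le\frac1{MJ}.\tag{12}
$$

*The constant $C$ is absolute.*

Summation by parts and (11) give, for $s\le t'<t$ and any real sequence $v$,

$$
\Big|\sum_{j=s}^{t'}h_{t-j}v_j\Big|\le\frac CM\Big(1+\frac{t-t'}M\Big)^{-2}\max_{s\le j\le t'}|v_s+\dots+v_j|.\tag{13}
$$

Let $n_0\ge1$ be an integer, to be chosen below. For $k\ge0$, put $M_k:=2^kn_0$, and let $h^{(k)},N^{(k)}$ be given by Lemma 2 with $M=M_k$ and $J=2^k$. The algorithm divides time into *rounds*, which are unrelated to the blocks of Lemma 1. Each round has a *level*, and $k_t$ denotes the level of the round containing $t$.

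**Algorithm 1** (*Multiscale feedback*). Open a round of level $0$ at epoch $0$. At each epoch $t$, do the following.

- **Demand.** Compute
$$
d_t:=\sum_{s<t}h^{(k_s)}_{t-s}\,\xi_s+\sum_{s<t}h^{(0)}_{t-s}\,w_s.\tag{14}
$$
- **Action.** Truncate $d_t$ to $[-\varepsilon/8,\varepsilon/8]$ and pass it to the rule of Lemma 1. Observe $X_{t+1}$ and compute $\xi_t,w_t$.
- **Round update.** Let the current round have level $k$ and first epoch $s$. If $|\xi_s+\dots+\xi_t|>\sqrt{2^k(t-s+1+n_0)}$, the round ends with an *alarm*. Otherwise, if $t-s+1=M_k$, it ends and is called *quiet*.
- **Level update.** If the round has ended, open another at epoch $t+1$. Its level is $k+1$ after an alarm. It is $k-1$ if $k\ge1$ and the last $2^k$ rounds were all quiet rounds of level $k$; we call this a *descent*. Otherwise it is $k$.

The level $k_t$ is $\mathcal F_t$-measurable. Also, *two rounds of level $k$ start at least $M_k$ epochs apart*. Indeed, a quiet round lasts $M_k$ epochs, and returning to level $k$ after an alarm requires a quiet round of level $k+1$.

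Although all levels contribute to (14), the total demand is small on every sample path.

**Lemma 3.** *There is a constant $C_1$, independent of $n_0$, such that $|d_t|\le C_1/\sqrt{n_0}$ for all $t$.*

**Proof.** The partial sums of $w$ are bounded, so (13) bounds the second sum in (14) by $C/n_0$.

Split the first sum into rounds. To a round of level $k$ starting at $s<t$, assign the *age*

$$
x:=(t-s+n_0)/M_k>0 .
$$

Let $t'$ be its last epoch before $t$. Within the round, a partial sum of $\xi$ exceeds the alarm threshold by at most one increment. The partial sums up to $t'$ are therefore at most

$$
C\sqrt{2^kM_k\min\{x,2\}}=CM_k\,n_0^{-1/2}\min\{x,2\}^{1/2}
$$

in absolute value. Also $1+(t-t')/M_k\ge\max\{1,x-1\}$. By (13), the round contributes at most $Cn_0^{-1/2}f(x)$, where

$$
f(x):=\min\{x^{1/2},x^{-2}\}.
$$

It remains to bound the sum of $f(x)$ over all rounds. Rounds of equal level have ages at least $1$ apart. So the rounds of any one level with $x\ge x_0$ contribute at most $C/(1+x_0)$ to this sum.

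First consider the rounds preceding the last descent up to epoch $t$, if there is one. Say that descent is from $j$ to $j-1$. The rounds of level $j$ contribute at most $C$. A round of level $k<j$ is followed, before $t$, by $2^j$ quiet rounds of level $j$. A round of level $k>j$ is followed by a descent from $k-1$, and hence by $2^{k-1}$ quiet rounds of level $k-1$. In both cases $x\ge2^{k-2}$. The total is at most $C+C\sum_k2^{-k}$.

Next list the remaining rounds in chronological order. There is no descent among them. From one round to the next, the age falls by exactly $1$ after a quiet round, and by a factor of at least $2$ after an alarm. Thus the ages exceeding $1$ are at least $1/2$ apart. Since ages are positive, those at most $1$ decrease geometrically. The sum of $f(x)$ is bounded in both ranges. □

From now on, take $n_0:=\lceil(8C_1/\varepsilon)^2\rceil$. Then the truncation in Algorithm 1 never acts, and $n_0\le C/\varepsilon^2$. We next show that high levels are rarely used.

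**Lemma 4.** *For all $k\ge0$ and $T\ge n_0$,*

$$
\frac1T\sum_{t<T}\mathbb P(k_t=k)\le Ce^{-c2^k}.\tag{15}
$$

**Proof.** A round starts at a stopping time. Suppose a round of level $k$ ends with an alarm and has length in $((j-1)n_0,jn_0]$, where $1\le j\le2^k$. Then one of the first $jn_0$ partial sums of $\xi$ from its start exceeds $\sqrt{2^kjn_0}$ in absolute value. By the maximal Azuma–Hoeffding inequality, this has conditional probability at most $2e^{-c2^k}$. Hence the conditional probability of an alarm is at most $p_k:=2^{k+1}e^{-c2^k}$.

Let $U_k$ count the rounds of level $k$ that start before $T$ and end with an alarm. At most $T/M_k+1\le2T/n_0$ rounds of level $k$ start before $T$, so $\mathbb EU_k\le2p_kT/n_0$.

For $k\ge1$, an uninterrupted stay at level $k$ lasts at most $2^kM_k=4^kn_0$ epochs. It begins after an alarm at level $k-1$ or a descent from $k+1$. Each such descent is matched by an earlier alarm at level $k$. So at most $U_{k-1}+U_k$ stays begin before $T$, and the left side of (15) is at most $2\cdot4^k(p_{k-1}+p_k)$. This gives (15) after decreasing $c$. The case $k=0$ is trivial. □

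**Theorem 1.** *Suppose $\Delta>0$, $\mathcal L\in\Psi$ and $\eta_-+\Delta/4\le\lambda<\eta^{\mathcal L}$. Put $\varepsilon=\eta^{\mathcal L}-\lambda$. The policy of Algorithm 1 has mean $\lambda$ and satisfies $\eta_{\sigma l}=0$, $\eta_{\sigma s}\le\eta^{\mathcal L}_{\sigma s}+C\varepsilon$, and*

$$
B_\omega\le C\,\omega\,e^{-c\varepsilon/\sqrt\omega}\qquad\text{for all }\omega\in(0,\pi].\tag{16}
$$

**Proof.** Set $h_0^{(k)}:=1$, and $h_n^{(k)}:=0$ for $n<0$. Fix $T\ge n_0$ and define

$$
\tilde y_t:=\sum_{s<T}h^{(k_s)}_{t-s}\xi_s+\sum_{s<T}h^{(0)}_{t-s}w_s,\qquad t\ge0.\tag{17}
$$

By (8) and (14), $\tilde y_t=y_t$ for $t<T$. Since $k_s$ is $\mathcal F_s$-measurable, the terms of the first sum are orthogonal. The same is true when their coefficients are replaced by any bounded functions of $s$ and $k_s$.

*The mean and the two variances.* Because $N^{(k)}(0)=0$, $h^{(0)}$ is summable and $w$ has bounded partial sums,

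$$
\sum_{t<T}y_t=-\sum_{s<T}\xi_s\sum_{n\ge T-s}h_n^{(k_s)}+O(1).
$$

By (11) and (15), for every $K$ the second moment of this expression is at most

$$
C+C\sum_{s<T}\mathbb E\Big(1+\frac{T-s}{M_{k_s}}\Big)^{-2}\le CM_K+CT\sum_{k>K}e^{-c2^k}.
$$

It is therefore $o(T)$. Hence the mean is $\lambda$ and $\eta_{\sigma l}=0$. The left side of (9) now equals $\eta_{\sigma s}+\varepsilon^2$, as in the pseudo variance identity of Xia (2016, Lemma 1). This gives the bound on $\eta_{\sigma s}$.

*The band variance.* By (11), $|h_n^{(k)}|\le C/n$ for $n\ge1$, uniformly in $k$. By (13), the second sum in (17) is at most $C/(t-T+1)$ in absolute value when $t\ge T$. Thus

$$
\mathbb E\sum_{t\ge T}\tilde y_t^2\le C\sum_{s<T}\frac1{T-s}+C=o(T),
$$

and we may replace $y^T$ by $\tilde y$ in (4). The Fourier transform of $\tilde y$ is

$$
\sum_{s<T}N^{(k_s)}(\theta)e^{\mathrm is\theta}\xi_s+N^{(0)}(\theta)\,\widehat{w^T}(\theta).
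$$

Put $\nu:=(n_0\omega)^{-1/2}$ and let $|\theta|\le\omega$. If $2^k\le\nu$, then $\omega\le1/(2^kM_k)$, and (12) gives $|N^{(k)}(\theta)|\le Ce^{-\nu/4}$. By orthogonality and (15), the first term has second moment at most

$$
CT\Big(\sum_{2^k\le\nu}e^{-\nu/2}e^{-c2^k}+\sum_{2^k>\nu}e^{-c2^k}\Big)\le CTe^{-c\nu}.
$$

For the second term, $|N^{(0)}(\theta)|\le Ce^{-\nu/4}$, a bound that is trivial when $\nu<1$. Moreover, $\widehat{w^T}=(1-e^{-\mathrm i\theta})\widehat{\psi^T}+O(1)$, so $\|w^T\|_\omega\le C\omega\sqrt T+C$.

Integrating over the band gives $B_\omega\le C\omega e^{-c\nu}$. Since $\nu\ge c\varepsilon/\sqrt\omega$, (16) follows. □

In particular, a nearly minimal steady state variance is compatible with (16).

**Corollary 1.** *If $\Delta>0$ and $0<\varepsilon\le\Delta/4$, some policy satisfies (16), $\eta_{\sigma l}=0$, and $\eta_{\sigma s}\le\min_{\mathcal L\in\Psi}\eta_{\sigma s}^{\mathcal L}+C\varepsilon$.*

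**Proof.** Let $\mathcal L$ attain the minimum. By symmetry, assume $\eta^{\mathcal L}\ge\eta_-+\Delta/2$. Apply Theorem 1 with $\lambda=\eta^{\mathcal L}-\varepsilon$. □

### 3.3. Lower bound for arbitrary policies

We test the rewards against a band-limited sequence whose future part is concentrated on $W$ epochs, where $W$ may be much smaller than $1/\omega$. The price is a large past part. That part will cancel in the argument, because the policy cannot anticipate the noise. The following lemma is proved in the Appendix.

**Lemma 5.** *Let $0<\omega\le1$ and $1\le W\le1/\omega$. There is a sequence $\phi:\mathbb Z\to[0,\infty)$ such that $\hat\phi(\theta)=0$ for $\omega\le|\theta|\le\pi$, and*

$$
\sum_{t\in\mathbb Z}\phi(t)\le\frac C\omega\exp\Big(\frac C{W\omega}\Big),\tag{18}
$$

$$
\frac13\le\phi(t)\le1\ \ (0\le t\le W),\qquad \phi(t)\le\frac{W^2}{t^2}\ \ (t>0),\qquad\sum_{t\ge0}|\phi(t+1)-\phi(t)|\le C.\tag{19}
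$$

*The constant $C$ is absolute.*

**Theorem 2.** *For every $\kappa>0$ there are constants $c,C$, depending on $\kappa$ and the MDP, such that every policy with mean $\lambda\ge\alpha+\kappa$ satisfies*

$$
B_\omega\ge c\,\omega\,e^{-C(\eta_+-\lambda)/\sqrt\omega}\qquad\text{for all }\omega\in(0,\pi].\tag{20}
$$

*For $\lambda\le\beta-\kappa$, the same holds with $\lambda-\eta_-$ in place of $\eta_+-\lambda$.*

**Proof.** By symmetry, it suffices to prove (20). We may assume that $\omega$ is below a small constant, since $B_\omega$ increases with $\omega$ and $\eta_+-\lambda\le\Delta$. Put

$$
\varepsilon:=\eta_+-\lambda,\qquad\delta:=\min\{1,\max\{4\varepsilon/\kappa,\sqrt\omega\}\},\qquad W:=\frac1{\delta\sqrt\omega}.
$$

Then $1\le W\le1/\omega$, and

$$
(1-\delta)\varepsilon\le\delta\kappa/4,\qquad\varepsilon\le C\delta,\qquad\delta\le C\varepsilon+\sqrt\omega.\tag{21}
$$

*Step 1: a change of measure after epoch $n$.* Fix $n\ge0$. Form blocks $[n+bm,n+(b+1)m)$ for $b\ge0$. Define $Y_b$ on these blocks as in (10), with $g_+$ in place of $g$. Write $\mathbb E_b$ for conditional expectation given $\mathcal F_{n+bm}$. By (3), $\mathbb E_bY_b\le m\varepsilon$.

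With $i=X_{n+bm}$, define

$$
\Lambda_b:=\prod_{t\in\text{block }b}\frac{\mathbf 1\{X_{t+1}=\chi_i(X_t,A_t)\}}{p^{A_t}(X_t,\chi_i(X_t,A_t))},\qquad\rho_b:=1-\delta+\delta\Lambda_b.
$$

Weighting by $\rho_b$ hands the block to the opponent with probability $\delta$. By (7), we can fix $m$, depending on $\kappa$ and the MDP, so that $Y_b\le-m\kappa/2$ whenever $\Lambda_b>0$. Under any policy, $\mathbb E_b\Lambda_b=1$ and $0\le\Lambda_b\le C$. Together with (21), this gives

$$
\mathbb E_b\rho_b=1,\qquad\mathbb E_b\rho_b^2\le1+C\delta^2,\qquad\mathbb E_b[\rho_bY_b]\le-m\delta\kappa/4 .
$$

Let $\rho$ be the product of the $\rho_b$ with $bm\le KW$, where $K\ge1$ is a constant chosen below. Successive conditioning gives

$$
\mathbb E[\rho\mid\mathcal F_n]=1,\qquad\mathbb E\rho^2\le e^{CK\delta^2W},\qquad
\mathbb E[\rho Y_b]\le\begin{cases}-m\delta\kappa/4,&bm\le KW,\\ m\varepsilon,&bm>KW.\end{cases}\tag{22}
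$$

*Step 2: its effect on the test.* Take $\phi$ from Lemma 5 and put

$$
z_n:=\sum_{t=0}^{T-1}\phi(t-n)y_t,\qquad F_n:=\sum_{t=n}^{T-1}\phi(t-n)y_t .
$$

We have $F_n=\sum_b\phi(bm)Y_b+O(1)$, where the sum is over the complete blocks in $[n,T)$. Indeed, the variation bound in (19) controls both the error from freezing $\phi$ on each block and, after summation by parts, the terms containing $g_+$. The incomplete block contributes $O(1)$.

Let $0\le n\le T-W-m$. At least $W/m$ blocks satisfy $bm\le W$, and they are all complete. Since $\phi\ge0$, (19) and (22) give

$$
\mathbb E[\rho F_n]\le-\frac{\delta\kappa W}{12}+\frac{2\varepsilon W}K+C .
$$

Using $\varepsilon\le C\delta$, fix $K$ so that the second term is at most $\delta\kappa W/24$. As $\delta W=\omega^{-1/2}$, we obtain $\mathbb E[\rho F_n]\le-c\,\omega^{-1/2}$ for small $\omega$.

The variable $z_n-F_n$ is $\mathcal F_n$-measurable, so it is orthogonal to $1-\rho$. By the Cauchy–Schwarz inequality and (22),

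$$
c\,\omega^{-1/2}+\mathbb EF_n\le\mathbb E[(1-\rho)F_n]=\mathbb E[(1-\rho)z_n]\le e^{C\delta^2W}(\mathbb Ez_n^2)^{1/2}.\tag{23}
$$

*Step 3: averaging over $n$.* We have

$$
\sum_{n=0}^{T-1}F_n=\sum_{t<T}y_t\sum_{j=0}^t\phi(j).
$$

The inner sum converges as $t\to\infty$ and the policy has mean $\lambda$, so the expectation is $o(T)$. Omitting the last $O(W+m)$ values of $n$ does not change this. On the other hand, Parseval's identity and the support of $\hat\phi$ give

$$
\sum_{n\in\mathbb Z}z_n^2\le\Big(\sum_t\phi(t)\Big)^2\|y^T\|_\omega^2 .
$$

Average (23) over $0\le n\le T-W-m$, use concavity of the square root, and let $T\to\infty$. With (18), this yields

$$
B_\omega\ge c\,\omega\exp\Big(-C\delta^2W-\frac C{W\omega}\Big).
$$

Finally, $\delta^2W=1/(W\omega)=\delta/\sqrt\omega\le C\varepsilon/\sqrt\omega+1$ by (21). □

### 3.4. The optimal band variance

We can now prove the main result.

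**Theorem 3.** *The upper bound in (1) holds for all $\lambda\in[\eta_-,\eta_+]$ and $\omega\in(0,\pi]$. For each $\lambda$, one policy attains it for all $\omega$. If $\alpha<\beta$, the lower bound in (1) also holds for all such $\lambda$ and $\omega$. All constants depend only on the MDP.*

**Proof.** By symmetry, assume $\varepsilon(\lambda)=\eta_+-\lambda$. Let $\mathcal L\in\Psi$ have mean $\eta_+$.

If $\lambda<\eta_+$, Theorem 1 gives the upper bound. If $\lambda=\eta_+$, use $\mathcal L$ itself. Its Poisson equation gives (8) with $d=0$ and $\psi_t=g(X_t)-g(X_0)$. Then $\mathbb E\|\xi^T\|_\omega^2\le C\omega T$ and $\|w^T\|_\omega\le C\omega\sqrt T+C$, so $B_\omega\le C\omega$.

Now suppose $\alpha<\beta$. All cycles of $\mathcal L_\alpha$ have mean at least $\alpha$, and one has mean at least $\beta$. The stationary edge frequencies of $\mathcal L_\alpha$ form a circulation that is positive on every edge. It can therefore be decomposed into cycles with positive weight on that particular cycle. Hence $\eta_+\ge\eta^{\mathcal L_\alpha}>\alpha$. By symmetry, $\eta_-<\beta$. Put

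$$
\kappa:=\tfrac12\min\{\beta-\alpha,\ \eta_+-\alpha,\ \beta-\eta_-\}>0 .
$$

If $\lambda\ge\alpha+\kappa$, apply (20). Otherwise $\lambda\le\beta-\kappa$ and $\varepsilon(\lambda)\ge\kappa$. In that case $\lambda-\eta_-\le(\Delta/\kappa)\varepsilon(\lambda)$, and the second statement of Theorem 2 applies. □

Taking the infimum over $\lambda$ gives the minimum regardless of the mean.

**Corollary 2.** *Suppose $\alpha<\beta$. As $\omega\to0$, we have $V_\omega=\Theta(\omega)$ if $\Delta=0$, and $V_\omega=\exp(-\Theta(\omega^{-1/2}))$ if $\Delta>0$.*

**Remark 1.** Theorem 3 gives the price of smoothing. Suppose $\alpha<\beta$ and $F$ exceeds a suitable constant. To reduce the band variance to $\omega/F$, one must give up at least $c\sqrt\omega\log F$ of the maximal mean reward. Giving up $C\sqrt\omega\log F$ suffices, provided this is at most $\Delta/2$.

**Remark 2.** If $\alpha<\beta$, each $\mathcal L\in\Psi$ has $B_\omega=\Theta(\omega)$. To see this, apply Corollary 2 to the MDP restricted to the actions of $\mathcal L$. Thus, when also $\Delta>0$, deterministic stationary policies are far from optimal for narrow bands, although they suffice for the steady state variance (Xia, 2016).

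### 3.5. The case of strong control

The square root comes from the ability of the noise to overpower the control. If the controller can enforce a whole interval of levels, the sigma-delta rate of Güntürk (2003) reappears. Part (b) below is the classical Bode–Szegő argument, with a rounding step as in Borichev et al. (2017). We include it for comparison with Theorem 2.

**Theorem 4.**

*(a) If $\beta<\lambda<\alpha$, then $V_\omega(\lambda)\le Ce^{-c/\omega}$, with constants that also depend on $\lambda$.*

*(b) Suppose there is an $n$ such that no policy, from any initial state, makes the vector $(r_0,\dots,r_{n-1})$ deterministic. Then $V_\omega\ge ce^{-C/\omega}$.*

**Proof.** (a) Let $d_*:=\min\{\alpha-\lambda,\lambda-\beta\}$. Given demands with $|d_t|\le d_*$, put $\psi_t:=\sum_{s<t}(d_s-y_s)$. Use $\mathcal L_\alpha$ when $\psi_t>0$, and $\mathcal L_\beta$ otherwise. By the path bounds following (6), $\psi$ rises by at most $C$ during any stretch of $\mathcal L_\alpha$ and falls by at most $C$ during any stretch of $\mathcal L_\beta$. Each maximal stretch starts within $C$ of zero. Hence $\psi$ is bounded, and (8) holds with $\xi=0$.

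Take $d_t=\sum_{s<t}h_{t-s}w_s$, with $h$ from Lemma 2 and $J=1/(M\omega)$. By (13) and induction on $t$, a large $M$ independent of $\omega$ ensures $|d_t|\le d_*$. By (12), $|N|\le Ce^{-1/(4M\omega)}$ on the band. The estimates for the $w$-term in the proof of Theorem 1 now show that the mean is $\lambda$ and that $B_\omega\le Ce^{-1/(2M\omega)}$.

(b) For $A>0$, let $H$ be the outer function on the unit disk whose boundary modulus is $e^{A(\pi-\omega)/\omega}$ on the band and $e^{-A}$ elsewhere, normalized by $H(0)>0$. The logarithm of this modulus is even and has mean zero. Hence $H(z)=1+\sum_{l\ge1}H_lz^l$ with real $H_l$. For a policy with any mean $\lambda$, put $v_t:=y_t+\sum_{l=1}^tH_ly_{t-l}$. By Parseval's identity,

$$
\sum_{t<T}v_t^2\le e^{2\pi A/\omega}\|y^T\|_\omega^2+Ce^{-2A}T.\tag{24}
$$

The greatest probability of producing a given word of $n$ rewards is the value of a finite horizon MDP, so it is attained. By hypothesis it is at most $1-c$, uniformly over words and initial states. Given $\mathcal F_t$, at most one word makes all of $|v_t|,\dots,|v_{t+n-1}|$ smaller than half the least gap between distinct reward values. Therefore $\mathbb E\sum_{l<n}v_{t+l}^2\ge c$, with $c$ independent of $A$ and $\omega$. Take expectations in (24) and choose $A$ to be a large constant. □

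## 4. Illustrative examples

First consider the three-state example of Xia (2016, Section 4), whose rewards are $(10,1,2)$. States $1$ and $2$ have self-loops under every action, so $\alpha=1$ and $\beta=10$. The two local optima reported there have means $8$ and $1.9886$, so $\Delta>0$.

By Remark 2, all 27 deterministic stationary policies have band variance of order $\omega$. This includes the policy with the least steady state variance, $0.8294$. By Corollary 2, the optimum over all policies is $\exp(-\Theta(\omega^{-1/2}))$. By Corollary 1, decay of this type is possible with a steady state variance arbitrarily close to the minimum.

The second example shows all the regimes. Let the states be independent and uniform on $\{-1,1\}$, let the actions be $\pm\gamma$, and let $r_t=X_t+A_t$. Then $\eta_\pm=\pm\gamma$, $\alpha=\gamma-1$ and $\beta=1-\gamma$. If $\gamma\ne1$, the reward $r_1$ determines $X_1$, so Theorem 4(b) applies with $n=2$. For fixed $\gamma$ and $\omega\to0$, we obtain the following.

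| Control strength | $V_\omega(0)$ | Reason |
|---|---|---|
| $\gamma=0$ | $\omega/\pi$ | white noise |
| $0<\gamma<1$ | $\exp(-\Theta(\omega^{-1/2}))$ | Theorem 3 |
| $\gamma=1$ | $0$ | take $A_t=-X_t$ |
| $\gamma>1$ | $\exp(-\Theta(\omega^{-1}))$ | Theorem 4 |

## 5. Discussion and conclusion

The band variance connects the two standard long-run variances of an MDP. When $\alpha<\beta$, we have determined its optimal trade-off with the mean, up to constants in the prefactor and the exponent. The exponent is proportional to $\varepsilon/\sqrt\omega$. For narrow bands, the binding obstruction is a rare run of noise that exhausts the control, and this is much more restrictive than the Bode–Szegő limit.

For a fixed mean $\lambda\in(\eta_-,\eta_+)$, the results apply beyond the case $\alpha<\beta$. Theorems 2 and 3 give the square-root law whenever $\lambda>\alpha$ or $\lambda<\beta$, and Theorem 4 gives faster decay when $\beta<\lambda<\alpha$. This leaves at most two levels unclassified, namely $\lambda=\alpha$ and $\lambda=\beta$ when $\beta\le\alpha$.

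We have not determined whether $\sqrt\omega\log V_\omega(\lambda)$ converges in the square-root regime. Algorithm 1 also needs the model and unbounded memory. It would be useful to know what can be achieved with an unknown model, and how the law changes when the controller has a forecast of the noise.

## Appendix

**Proof of Lemma 2.** For $\operatorname{Re}v>0$ and $|\zeta|<1$, define, with principal branches,

$$
\Phi(v):=v^{-1/2}(v+1/J)^{-1/2},\qquad G(\zeta):=(1-\zeta)^6\exp\{\Phi(1)-\Phi(1-\zeta)\}.
$$

We have $\operatorname{Re}\Phi\ge0$ and $0<\Phi(1)\le1$. Hence $G(0)=1$ and $|G(\zeta)|\le e|1-\zeta|^6$.

Since $|v+1/J|\ge|v|$, we have $|\Phi^{(l)}(v)|\le C|v|^{-1-l}$ for $l\le3$. It follows that $|(e^{-\Phi})^{(l)}(v)|\le C|v|^{-2l}$ for $|v|\le2$. By Leibniz's rule, $G'''$ is bounded on the disk, uniformly in $J$. Cauchy's estimate gives

$$
G(\zeta)=1+\sum_{j\ge1}G_j\zeta^j,\qquad G_j\in\mathbb R,\qquad|G_j|\le Cj^{-3}.
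$$

In particular, $G$ is continuous on the closed disk and $G(1)=0$.

Let $Q(z):=(z+\dots+z^M)/M$, and define $h$ by $G(Q(z))=1+\sum_{n\ge1}h_nz^n$. The coefficients of $Q^j$ form a probability vector supported on $[j,jM]$. Their total variation is at most that of $Q$, which is $2/M$. Therefore $h$ is summable and

$$
\sum_{l\ge n}|h_{l+1}-h_l|\le\frac2M\sum_{j\ge n/M}|G_j|\le\frac CM\Big(1+\frac nM\Big)^{-2}.
$$

Since $h_l\to0$, the same bound holds for $|h_n|$. This proves (11). The formula $N(\theta)=G(Q(e^{\mathrm i\theta}))$ gives $N(0)=0$ and $|N|\le C$.

Finally, let $0<|\theta|\le1/(MJ)$ and $v:=1-Q(e^{\mathrm i\theta})$. If $v=0$, then $N(\theta)=0$. Otherwise $\operatorname{Re}v>0$ and $|v|\le M|\theta|\le1/J$. Thus $|\arg(v+1/J)|\le\pi/4$ and $|v+1/J|\le2/J$. It follows that $|\arg\Phi(v)|\le3\pi/8$ and

$$
\operatorname{Re}\Phi(v)\ge\cos(3\pi/8)\sqrt{\frac J{2M|\theta|}}\ge\frac14\sqrt{\frac J{M|\theta|}} .
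$$

This proves (12). □

**Proof of Lemma 5.** We use a shifted fourth power of the transform of the Kaiser window (Kaiser & Schafer, 1980). Put $\mu:=\omega/5$ and $R:=1/(2\mu^2W)$, and define

$$
\phi(t):=\Big(\frac{\sin v}v\Big)^4,\qquad v^2=\frac tW+\mu^2t^2=\mu^2\big((t+R)^2-R^2\big).
$$

Since $\sin v/v$ is an entire function of $v^2$, the function $\phi$ is entire. It has exponential type at most $4\mu$, because $|v|\le\mu(|t|+R)$. On the real line it is nonnegative and $O(t^{-4})$. By the Paley–Wiener theorem, its Fourier integral vanishes outside $[-4\mu,4\mu]$. Poisson summation gives the claim about $\hat\phi$.

For real $t$ we have $v^2\ge-\mu^2R^2$, so $\phi(t)\le e^{4\mu R}$. For $|t+R|\ge2R$ we have $\phi(t)\le2\mu^{-4}(t+R)^{-4}$. Since $\mu R=5/(2W\omega)\ge5/2$,

$$
\sum_t\phi(t)\le(4R+1)e^{4\mu R}+C\mu^{-4}R^{-3}\le C\mu^{-1}e^{5\mu R},
$$

which is (18).

For $t\ge0$, the nonnegative root $v$ increases with $t$. So the variation of $\phi$ on $[0,\infty)$ is at most that of $(\sin v/v)^4$, which is finite. For $t>0$ we have $\phi(t)\le v^{-4}\le W^2/t^2$. For $0\le t\le W$ we have $0\le v^2\le26/25$, and hence $1/3\le\phi(t)\le1$. This proves (19). □

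## References

Borichev, A., Sodin, M., & Weiss, B. (2017). Spectra of stationary processes on $\mathbb Z$. arXiv:1701.03407.

Brázdil, T., Chatterjee, K., Forejt, V., & Kučera, A. (2017). Trading performance for stability in Markov decision processes. *Journal of Computer and System Sciences*, *84*, 144–170.

Chapman, D. G., & Robbins, H. (1951). Minimum variance estimation without regularity assumptions. *Annals of Mathematical Statistics*, *22*, 581–586.

Chen, Y., Bušić, A., & Meyn, S. (2018). Ergodic theory for controlled Markov chains with stationary inputs. *Annals of Applied Probability*, *28*, 79–111.

Deift, P., Güntürk, C. S., & Krahmer, F. (2011). An optimal family of exponentially accurate one-bit sigma-delta quantization schemes. *Communications on Pure and Applied Mathematics*, *64*, 883–919.

Ehrenfeucht, A., & Mycielski, J. (1979). Positional strategies for mean payoff games. *International Journal of Game Theory*, *8*, 109–113.

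Filar, J. A., Kallenberg, L. C. M., & Lee, H. M. (1989). Variance-penalized Markov decision processes. *Mathematics of Operations Research*, *14*, 147–161.

Güntürk, C. S. (2003). One-bit sigma-delta quantization with exponential accuracy. *Communications on Pure and Applied Mathematics*, *56*, 1608–1630.

Hernández-Lerma, O., Vega-Amaya, O., & Carrasco, G. (1999). Sample-path optimality and variance-minimization of average cost Markov control processes. *SIAM Journal on Control and Optimization*, *38*, 79–93.

Kaiser, J. F., & Schafer, R. W. (1980). On the use of the $I_0$-sinh window for spectrum analysis. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, *28*, 105–107.

Lin, Z. (1999). *Low gain feedback*. London: Springer.

Mandl, P. (1971). On the variance in controlled Markov chains. *Kybernetika*, *7*, 1–12.

Mannor, S., & Tsitsiklis, J. N. (2013). Algorithmic aspects of mean–variance optimization in Markov decision processes. *European Journal of Operational Research*, *231*, 645–653.

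Martins, N. C., Dahleh, M. A., & Doyle, J. C. (2007). Fundamental limitations of disturbance attenuation in the presence of side information. *IEEE Transactions on Automatic Control*, *52*, 56–66.

Puterman, M. L. (1994). *Markov decision processes: Discrete stochastic dynamic programming*. New York: John Wiley & Sons.

Sobel, M. J. (1994). Mean–variance tradeoffs in an undiscounted MDP. *Operations Research*, *42*, 175–183.

Xia, L. (2016). Optimization of Markov decision processes under the variance criterion. *Automatica*, *73*, 269–278.

Xia, L., & Ma, S. (2023). Global algorithms for mean-variance optimization in Markov decision processes. arXiv:2302.13710.
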